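\documentclass[11pt]{article}
\usepackage[lmargin=3cm,rmargin=3cm,top=1in,bottom=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Exp}{\mathbb E}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\innerp}[2]{\langle #1, #2 \rangle}
\newcommand\Oi{\Omega_i}
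\newcommand\Oj{\Omega^j}
\newcommand\bigOtilde[1]{\tilde\Ocal\left(#1\right)}

\begin{document}

\title{An Elementary Analysis of Private Multi-Task Learning\\ Under Distribution Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit user-level differential privacy when $n$ users share their data among $m$ tasks of unequal sizes. The main theorem of Krichene et al.\ (2023) bounds the excess empirical risk obtained by giving larger weights to smaller tasks, for ridge regression, convex losses and strongly convex losses.

We give a short, self-contained proof. It needs no Bernstein inequality, no perturbation analysis of a matrix inverse, and no imported convergence theorem for gradient descent.

The theorem is false as printed, so we also correct it. Very small tasks contribute an error term that no private algorithm can avoid, and the regression algorithm needs two changes. We recover the printed rates for all task sizes at which any private algorithm can attain them.
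\end{abstract}

\section{Introduction}

A model fitted to personal data can reveal that data, and differential privacy (DP)~\citep{dwork2006} is the standard way to limit what it reveals. In its user-level form, the guarantee covers everything that one person contributes. If that person takes part in many learning problems, as when rating items in a recommender system, all of these problems draw on one privacy budget.

\citet{krichene2023} model this situation by a private bipartite graph $\Omega\subseteq[m]\times[n]$ between tasks and users. Task $i$ has a set $\Oi$ of $n_i$ users, and the objective is
\begin{equation}
\label{eq:obj}
L(\theta)=\sum_{i=1}^m L_i(\theta_i),\qquad L_i(\theta_i)=\sum_{j\in\Oi}\ell(\theta_i;x_{ij},y_{ij}),\qquad \theta_i\in\Rbb^d .
\end{equation}
They divide each user's budget $\beta$ by means of weights that favor small tasks. For $\gamma\in\{0,1\}$, put
\begin{equation}
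\label{eq:PQ}
S_\gamma=\sum_{i=1}^m n_i^{(1-\gamma)/2},\qquad P_\gamma=\frac{S_\gamma^2}{n},\qquad Q_\gamma=\sum_{i=1}^m n_i^{-\gamma}.
\end{equation}
Their main result, Theorem~4.2,\footnote{All numbering, and all comments on that paper, refer to its arXiv version of February 2023.} concerns a random graph with given task sizes. Up to logarithms and the constants of the loss, it asserts excess risk $dP_1/\beta$ for ridge regression and for strongly convex losses, and $\sqrt{mdP_0/\beta}$ for convex losses.

Their proof rests on four imported results: Bernstein's inequality, the analysis of noisy normal equations by \citet{wang2018}, and two last-iterate theorems for stochastic gradient descent (SGD), due to \citet{shamir2013}. One may ask how much of this is needed. We show that three short computations replace all four.

\subsection{Contributions}
\begin{enumerate}[leftmargin=13pt,topsep=0pt,itemsep=0ex,partopsep=0ex,parsep=1pt]
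\item We give a direct proof, which is contained in Appendix~\ref{app:proofs}. The budget is controlled by the inequality $2^a\le 1+a$ on $[0,1]$. Ridge regression follows from comparing the noisy objective at two points. The convex and strongly convex cases follow together from one telescoping potential. We quote only the privacy of the Gaussian mechanism and the textbook bound on the norm of a Gaussian matrix.
\item We correct the statement. Our bounds hold for all task sizes, with $P_\gamma+Q_\gamma$ in place of $P_\gamma$ (Theorem~\ref{thm:main}). When $Q_\gamma=\tilde\Ocal(P_\gamma)$, these are the printed rates. Otherwise, no private algorithm attains the printed rates (Theorem~\ref{thm:lower}).
\item We correct the procedure. The weights are capped, and the regression algorithm uses a public regularizer and a norm constraint. Under the conditions on which the original argument relies, these changes have no effect on the output with high probability. Remarks~\ref{rem:ssp}, \ref{rem:gd} and~\ref{rem:cap} list every difference from the original.
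\end{enumerate}

\subsection{Related Work}
Weights were used to limit a user's influence by \citet{proserpio2014} and \citet{epasto2020}. The multi-task model, the weighted algorithms, their parameters and the formula for the weights are all due to \citet{krichene2023}. We keep their privacy argument, and their plan of bounding the risk for general weights before choosing the weights. We are not aware of another proof of their theorem.

For regression, \citet{wang2018} analyzes sufficient statistics perturbation (SSP) through the inverse of the noisy Gram matrix, which requires the noise to be small compared with the least eigenvalue. Minimizing the noisy quadratic over a ball is the covariance perturbation method of \citet{smith2017} and \citet{ligett2017}. We analyze it by the strong convexity comparison familiar from objective perturbation~\citep{chaudhuri2011}.

For gradient descent, \citet{bassily2014} brought the bounds of \citet{shamir2013} into private learning. Those bounds are proved by an induction over suffix averages. The moving reference point that we use instead is due to \citet{zamani2023}, and \citet{liu2024} built a unified stochastic analysis on that idea. Both papers expand the reference point as a combination of all past iterates and collect coefficients. Keeping its objective value inside the potential avoids this step. The resulting potential is an explicit upper bound on a Moreau envelope whose parameter shrinks towards the horizon. That envelope appears in the analyses of smooth and proximal SGD by \citet{grimmer2026} and \citet{condat2026}. We treat the two step-size schedules as in online gradient descent~\citep{zinkevich2003,hazan2007}. Thus Lemma~\ref{lem:sgd} is a known bound, and our proof is a short arrangement of these ideas.

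Finally, our budget estimate is Chernoff's method in base $2$, and our lower bound is a standard two-point argument applied to each task.

\section{Preliminaries}
\subsection{Notation}
Write $\Oj=\{i:(i,j)\in\Omega\}$ for the tasks of user $j$. We take $m\le n$ and $n\ge2$. The norm $\|\cdot\|$ is Euclidean on vectors and is the operator norm on matrices, and $\clip(x,\Gamma)=x\min(1,\Gamma/\|x\|)$. A closed convex set $\Ccal$ has diameter $\|\Ccal\|$ and projection $\Pi_\Ccal$. We write $\theta_i^*$ for a minimizer of $L_i$, over $\Rbb^d$ for regression and over $\Ccal$ otherwise.

Fix any constant $c>0$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$. The symbol $\tilde\Ocal$ hides constants depending on $c$, and logarithmic factors in $n$ and in the number of gradient steps.

The law $\Ncal^d$ is the standard Gaussian on $\Rbb^d$. A matrix $\Xi\sim\Ncal^{d\times d}$ is symmetric, with independent standard Gaussian entries on and above the diagonal. There is an absolute constant $C$ such that \citep[Corollary~4.4.8]{vershynin2018}
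\begin{equation}
\label{eq:gauss}
\Pr\big(\|\Xi\|>C(\sqrt d+u)\big)\le4e^{-u^2}\qquad\text{for all }u>0.
\end{equation}
The same holds for $\xi\sim\Ncal^d$, which has the law of a column of $\Xi$.

\subsection{User-Level R\'enyi Privacy}
Two data sets are neighbors if they differ by the presence of one user. Public inputs, including the numbers $n_i$, are held fixed when neighbors are compared.
\begin{definition}[R\'enyi DP~\citep{mironov2017}]
An algorithm $\Acal$ is $(\alpha,\rho)$-RDP if the R\'enyi divergence of order $\alpha$ between $\Acal(D)$ and $\Acal(D')$ is at most $\rho$ for every ordered pair of neighbors $D,D'$.
\end{definition}
We use the following facts from \citet{mironov2017}. If a vector changes by at most $\Delta$ in norm between neighbors, then releasing it with independent $\Ncal(0,\sigma^2)$ noise on each coordinate is $(\alpha,\alpha\Delta^2/(2\sigma^2))$-RDP. The parameter $\rho$ adds under adaptive composition and does not grow under post-processing.

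\section{Privacy and Utility for General Weights}
\label{sec:general}
Let $\omega_1,\dots,\omega_m>0$ be public task weights. Each user scales them down, if necessary, to fit the budget $\beta$:
\begin{equation}
\label{eq:w}
B_j=\sum_{i\in\Oj}\omega_i^2,\qquad w_{ij}=\omega_i\min\Big(1,\sqrt{\beta/B_j}\Big)\quad\text{for }(i,j)\in\Omega.
\end{equation}
Call $\omega$ \emph{feasible} for $\Omega$ if $B_j\le\beta$ for all $j$. In that case $w_{ij}=\omega_i$. Our utility bounds depend on the weights through
\[
V_\gamma=\sum_{i=1}^m\frac1{\omega_i^2n_i^\gamma}.
\]
The two procedures are Algorithms~\ref{alg:ssp} and~\ref{alg:gd}, in which all noise is drawn independently. The results of this section are proved in Appendix~\ref{app:proofs}.

\begin{algorithm}[t]
\caption{Weighted SSP on a ball\label{alg:ssp}}
\begin{algorithmic}[1]
\STATE Compute $w$ by~\eqref{eq:w}. Clip each $x_{ij}$ to norm $\Gamma_x$ and each $y_{ij}$ to magnitude $\Gamma_x\Gamma_*$.
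\FOR{each task $i$}
\STATE $\hat A_i\leftarrow\sum_{j\in\Oi}w_{ij}x_{ij}x_{ij}^\top+\omega_in_i\lambda I+\Gamma_x^2\Xi_i$, where $\Xi_i\sim\Ncal^{d\times d}$
\STATE $\hat b_i\leftarrow\sum_{j\in\Oi}w_{ij}y_{ij}x_{ij}+\Gamma_x^2\Gamma_*\xi_i$, where $\xi_i\sim\Ncal^d$
\STATE Output $\hat\theta_i\in\argmin_{\|\theta\|\le3\Gamma_*}\ \theta^\top\hat A_i\theta-2\hat b_i^\top\theta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Weighted noisy gradient descent\label{alg:gd}}
\begin{algorithmic}[1]
\STATE Compute $w$ by~\eqref{eq:w}. Start from public points $\theta_i^{(0)}\in\Ccal$.
\FOR{$t=1,\dots,T$ and each task $i$}
\STATE $g_i^{(t)}\leftarrow\sum_{j\in\Oi}w_{ij}\clip\big(\nabla\ell(\theta_i^{(t-1)};x_{ij},y_{ij}),\Gamma\big)+\Gamma\sqrt{T/2}\;\xi_i^{(t)}$, where $\xi_i^{(t)}\sim\Ncal^d$
\STATE $\theta_i^{(t)}\leftarrow\Pi_\Ccal\big[\theta_i^{(t-1)}-\eta_i^{(t)}g_i^{(t)}\big]$
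\ENDFOR
\STATE Output $\hat\theta=\theta^{(T)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy of both algorithms]
\label{thm:privacy}
For any public choice of $\omega$, $T$ and $\eta$, Algorithms~\ref{alg:ssp} and~\ref{alg:gd} are $(\alpha,\alpha\beta)$-RDP for every $\alpha>1$. Feasibility is not required.
\end{theorem}

\subsection{Ridge Regression}
Here $\ell(\theta;x,y)=(\innerp\theta x-y)^2+\lambda\|\theta\|^2$ with $\lambda>0$. Up to a constant, $L_i(\theta)=\theta^\top A_i\theta-2b_i^\top\theta$, where
\[
A_i=\sum_{j\in\Oi}x_{ij}x_{ij}^\top+n_i\lambda I,\qquad b_i=\sum_{j\in\Oi}y_{ij}x_{ij}.
\]

\begin{assumption}[Bounded regression data]
\label{as:ridge}
The data satisfy $\|x_{ij}\|\le\Gamma_x$ and $|y_{ij}|\le\Gamma_x\Gamma_*$, and the solutions satisfy $\|\theta_i^*\|\le\Gamma_*$.
\end{assumption}

\begin{theorem}[Utility of Algorithm~\ref{alg:ssp}]
\label{thm:ssp}
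Let Assumption~\ref{as:ridge} hold and let $\omega$ be feasible. There is $r=\Ocal(\sqrt{d+\log n})$ such that, with probability at least $1-n^{-c}/2$,
\[
L(\hat\theta)-L(\theta^*)\le\frac{36\,\Gamma_x^4\Gamma_*^2\,r^2}{\lambda}\,V_1 .
\]
On the same event, $\hat\theta_i=\hat A_i^{-1}\hat b_i$ for every task with $\omega_i\lambda_{\min}(A_i)\ge2\Gamma_x^2r$.
\end{theorem}

\begin{remark}
\label{rem:ssp}
Algorithm~\ref{alg:ssp} differs from the original in two places. First, the original regularizer is $\sum_{j\in\Oi}w_{ij}\lambda I$. It equals ours when $\omega$ is feasible, but it changes when a user leaves. Second, the original outputs $\hat A_i^\dagger\hat b_i$, where $\dagger$ is the pseudo-inverse of the positive part. By the last claim of the theorem, the two outputs agree when the noise level is at most half the least eigenvalue, which is the condition used by \citet{wang2018}. Appendix~\ref{app:examples} shows that the original regularizer can violate the privacy guarantee, and that the original output can violate the risk bound. Our last step is a trust-region subproblem, which can be solved efficiently even when $\hat A_i$ is indefinite~\citep{more1983}.
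\end{remark}

\subsection{Convex Minimization}
\begin{assumption}[Convex losses]
\label{as:lip}
The set $\Ccal$ is compact and convex, and every $\ell(\cdot;x,y)$ is convex and $\Gamma$-Lipschitz on $\Ccal$.
\end{assumption}
\begin{assumption}[Strongly convex losses]
\label{as:sc}
Every $\ell(\cdot;x,y)$ is $\lambda$-strongly convex and $\Gamma$-Lipschitz on the closed convex set $\Ccal$, with $\lambda>0$.
\end{assumption}
Smoothness is not assumed, and $\nabla\ell$ denotes a subgradient of norm at most $\Gamma$. Take $\gamma=0$ under Assumption~\ref{as:lip} and $\gamma=1$ under Assumption~\ref{as:sc}, and set
\begin{equation}
\label{eq:T}
T=\Big\lceil\frac{2}{dV_\gamma}\sum_{i=1}^mn_i^{2-\gamma}\Big\rceil,\qquad G_i^2=\Gamma^2\Big(n_i^2+\frac{Td}{2\omega_i^2}\Big).
\end{equation}

\begin{theorem}[Utility of Algorithm~\ref{alg:gd}]
\label{thm:gd}
Let $\omega$ be feasible, and let $T$ and $G_i$ be as in~\eqref{eq:T}.
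\begin{enumerate}[(a)]
\item Under Assumption~\ref{as:lip}, with $\eta_i^{(t)}=\|\Ccal\|/(\omega_iG_i\sqrt t)$,
\[
\Exp[L(\hat\theta)]-L(\theta^*)\le3(1+\log T)\,\|\Ccal\|\Gamma\sqrt{mdV_0}.
\]
\item Under Assumption~\ref{as:sc}, with $\eta_i^{(t)}=1/(\omega_in_i\lambda t)$,
\[
\Exp[L(\hat\theta)]-L(\theta^*)\le3(1+\log T)\,\Gamma^2dV_1/\lambda.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:gd}
Apart from rounding $T$ up, these are the iterations and parameters that \citet{krichene2023} analyze. Their pseudocode clips the whole gradient sum, whereas their proofs use the unclipped sum. Their strongly convex step size is printed with $\omega_i^2$, whereas their proof uses $\omega_i$. We follow the proofs. Our per-example clipping is inactive under either assumption.
\end{remark}

\section{Choosing the Weights Under Distribution Skew}
\label{sec:skew}
It remains to choose weights that make $V_\gamma$ small and are likely to be feasible.

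\begin{assumption}[Random graph]
\label{as:graph}
The sizes $1\le n_i\le n$ are public. The sets $\Oi$ are independent, and $\Oi$ is uniform among the subsets of $[n]$ of size $n_i$.
\end{assumption}
The features and labels may depend on $\Omega$ in any way. Let $K=(c+4)\log_2n$ and $\bar\beta=\beta/K$. We take the weights $\omega^*$ of \citet{krichene2023} and cap them:
\begin{equation}
\label{eq:omega}
(\omega_i^*)^2=\frac{n\bar\beta}{S_\gamma\,n_i^{(1+\gamma)/2}},\qquad \omega_i^2=\min\big\{(\omega_i^*)^2,\ \bar\beta\big\}.
\end{equation}
With these weights $V_\gamma\ge Q_\gamma/\bar\beta$, so that $T\le1+2n^2\bar\beta/d$.

\begin{theorem}[Privacy-utility trade-off under adaptive weights]
\label{thm:main}
Let Assumption~\ref{as:graph} hold, and define $\omega$ by~\eqref{eq:omega}. Then $\omega$ is feasible w.h.p. Write $\tilde\Exp$ for expectation conditioned on this event.
\begin{enumerate}[(a)]
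\item Under Assumption~\ref{as:ridge}, Algorithm~\ref{alg:ssp} with $\gamma=1$ satisfies, w.h.p.,
\[
L(\hat\theta)-L(\theta^*)=\bigOtilde{\frac{\Gamma_x^4\Gamma_*^2d}{\lambda\beta}\,(P_1+Q_1)}.
\]
\item Under Assumption~\ref{as:lip}, Algorithm~\ref{alg:gd} with $\gamma=0$, tuned as in Theorem~\ref{thm:gd}(a), satisfies
\[
\tilde\Exp[L(\hat\theta)-L(\theta^*)]=\bigOtilde{\|\Ccal\|\Gamma\sqrt{\frac{md}{\beta}\,(P_0+Q_0)}}.
\]
\item Under Assumption~\ref{as:sc}, Algorithm~\ref{alg:gd} with $\gamma=1$, tuned as in Theorem~\ref{thm:gd}(b), satisfies
\[
\tilde\Exp[L(\hat\theta)-L(\theta^*)]=\bigOtilde{\frac{\Gamma^2d}{\lambda\beta}\,(P_1+Q_1)}.
\]
\end{enumerate}
Each procedure is $(\alpha,\alpha\beta)$-RDP for every $\alpha>1$, whatever the graph. If $(\omega_i^*)^2\le\bar\beta$ for all $i$, then $\omega=\omega^*$ and $Q_\gamma\le P_\gamma$.
\end{theorem}

Since $P_1=m^2/n$ and $P_0=(\sum_i\sqrt{n_i})^2/n$, dropping $Q_\gamma$ gives the three printed bounds. We may do so whenever $Q_\gamma=\tilde\Ocal(P_\gamma)$.

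\begin{remark}
\label{rem:cap}
The proof of Lemma~A.4 in \citet{krichene2023} asserts that $n_i\ge1$ implies $(\omega_i^*)^2\le\bar\beta$. It does not: for $\gamma=1$, this inequality says $n_i\ge n/m$. Whenever it does hold, Theorem~\ref{thm:main} gives the printed rates with the printed weights.
\end{remark}

The next result, proved in Appendix~\ref{app:necessary}, shows that the extra term is not caused by our proof or by our algorithms.

\begin{theorem}[Cost of small tasks]
\label{thm:lower}
Let $d=1$ and $\beta=1/8$. In each of the settings (a)--(c), with the corresponding $\gamma$, there is a problem whose loss and domain parameters are absolute constants and for which the following holds. For every graph $\Omega$, and every algorithm that is $(\alpha,\alpha\beta)$-RDP for all $\alpha>1$, some choice of labels gives
\[
\Pr\big(L(\hat\theta)-L(\theta^*)\ge Q_\gamma/16\big)\ge1/7.
\]
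\end{theorem}

Thus the printed rates force $Q_1=\tilde\Ocal(P_1)$ in (a) and (c). In (b) they force $m=Q_0=\tilde\Ocal(\sqrt{mP_0})$, that is, $Q_0=\tilde\Ocal(P_0)$. So Theorem~\ref{thm:main} gives these rates for exactly those task sizes at which they can be guaranteed.

For a concrete failure, take $n=n_1=m^2$ and $n_2=\dots=n_m=1$. The printed bounds are $\tilde\Ocal(1)$ in (a) and (c), and $\tilde\Ocal(\sqrt m)$ in (b). Yet $Q_\gamma\ge m-1$.

\section{Conclusion}
The guarantees for adaptive task weights follow from one exponential moment, one comparison of objective values and one potential function. The direct argument also separates the cost $P_\gamma$ of sharing users among tasks from the cost $Q_\gamma$ that the tasks would incur even if they shared none. Our lower bound concerns only the second cost, and we make no claim that the first is optimal.

\newpage
\appendix
\section*{Appendix}
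Appendix~\ref{app:proofs} is the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:necessary} justifies the corrections and is not used in that proof.

\section{Proofs}
\label{app:proofs}

\subsection{Theorem~\ref{thm:privacy} (Privacy of both algorithms)}
\begin{proof}
Subtract the public regularizer from $\hat A_i$ and keep its upper triangle. Divide each noisy statistic by its clipping bound, which is $\Gamma_x^2$, $\Gamma_x^2\Gamma_*$ or $\Gamma$. Each algorithm is then a post-processing of $T$ adaptive releases, with $T=2$ for Algorithm~\ref{alg:ssp}, of the form
\[
\Big(\sum_{j\in\Oi}w_{ij}v_{ij}+\sqrt{T/2}\;\xi_i\Big)_{i\in[m]},\qquad\|v_{ij}\|\le1,
\]
with standard Gaussian vectors $\xi_i$. Given the earlier releases, $w_{ij}v_{ij}$ depends only on the data of user $j$. Removing that user therefore shifts the mean by a vector of squared norm at most $\sum_{i\in\Oj}w_{ij}^2\le\beta$. Each release is $(\alpha,\alpha\beta/T)$-RDP, and composition gives the claim.
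\end{proof}

\subsection{Theorem~\ref{thm:ssp} (Utility of Algorithm~\ref{alg:ssp})}
\begin{proof}
Let $r=C\big(\sqrt d+\sqrt{\log(16n^{c+1})}\big)$. By~\eqref{eq:gauss} and $m\le n$, all $\|\Xi_i\|$ and $\|\xi_i\|$ are at most $r$, except with probability $n^{-c}/2$.

Fix a task $i$ and put $s=\Gamma_x^2r/\omega_i$. By feasibility, $\hat A_i/\omega_i=A_i+E$ and $\hat b_i/\omega_i=b_i+\zeta$, where $E$ is symmetric, $\|E\|\le s$ and $\|\zeta\|\le s\Gamma_*$. So $\hat\theta_i$ minimizes $L_i(\theta)+\theta^\top E\theta-2\zeta^\top\theta$ over a ball that contains $\theta_i^*$. Let $\Delta=\hat\theta_i-\theta_i^*$ and
\[
R_i=L_i(\hat\theta_i)-L_i(\theta_i^*)=\Delta^\top A_i\Delta\ge\lambda n_i\|\Delta\|^2.
\]
Comparing the noisy objective at $\hat\theta_i$ and at $\theta_i^*$ gives
\[
R_i\le\innerp{2\zeta-E(\hat\theta_i+\theta_i^*)}{\Delta}\le6s\Gamma_*\|\Delta\|\le6s\Gamma_*\sqrt{R_i/(\lambda n_i)}.
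\]
Hence $R_i\le36s^2\Gamma_*^2/(\lambda n_i)$, and summing over $i$ proves the bound.

For the last claim, suppose $\lambda_{\min}(A_i)\ge2s$. Then $A_i+E\succeq sI$, so the unconstrained minimizer $\hat A_i^{-1}\hat b_i=\theta_i^*+(A_i+E)^{-1}(\zeta-E\theta_i^*)$ has norm at most $3\Gamma_*$.
\end{proof}

\subsection{Theorem~\ref{thm:gd} (Utility of Algorithm~\ref{alg:gd})}
One lemma covers both cases.

\begin{lemma}[Last iterate]
\label{lem:sgd}
Let $f$ be $G$-Lipschitz and $\mu$-strongly convex on $\Ccal$, where $\mu\ge0$, with a minimizer $\theta^*$. Let $\theta_0\in\Ccal$ and $\theta_t=\Pi_\Ccal[\theta_{t-1}-h_tg_t]$. Write $\Exp_t$ for expectation given everything before step $t$. Suppose that $\bar g_t=\Exp_tg_t$ is a subgradient of $f$ at $\theta_{t-1}$ and that $\Exp_t\|g_t\|^2\le G^2$. If $h_t=\|\Ccal\|/(G\sqrt t)$, or if $\mu>0$ and $h_t=1/(\mu t)$, then for every $T\ge1$,
\[
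\Exp f(\theta_T)-f(\theta^*)\le3(1+\log T)\,h_TG^2.
\]
\end{lemma}
\begin{proof}
At step $t$ write $k=T+1-t$. Starting from $z_0=\theta^*$ and $\Phi_0=f(\theta^*)$, define
\[
z_t=\frac{kz_{t-1}+\theta_{t-1}}{k+1}\in\Ccal,\qquad \Phi_t=f(z_t)+\frac{\|\theta_t-z_t\|^2}{2kh_t}.
\]
Let $v=\theta_{t-1}-z_{t-1}$, so that $\theta_{t-1}-z_t=\frac k{k+1}v$. Projection does not increase the distance to $z_t$, so
\[
\frac{\Exp_t\|\theta_t-z_t\|^2}{2kh_t}
\le\frac{\Exp_t\big\|\frac k{k+1}v-h_tg_t\big\|^2}{2kh_t}
\le\frac{\|v\|^2}{2(k+1)h_t}-\frac{\innerp{\bar g_t}{v}}{k+1}+\frac{h_tG^2}{2k}.
\]
Convexity and the subgradient inequality give
\[
f(z_t)-f(z_{t-1})\le\frac{f(\theta_{t-1})-f(z_{t-1})}{k+1}\le\frac{\innerp{\bar g_t}{v}}{k+1}-\frac{\mu\|v\|^2}{2(k+1)}.
\]
When we add the two displays, the inner products cancel. With the convention $1/h_0=0$,
\[
\Exp_t\Phi_t-\Phi_{t-1}\le\Big(\frac1{h_t}-\frac1{h_{t-1}}-\mu\Big)\frac{\|v\|^2}{2(k+1)}+\frac{h_tG^2}{2k}\le\frac{h_tG^2}{k}.
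\]
Indeed, for the second schedule the bracket is zero. For the first it is at most $G/(\|\Ccal\|\sqrt t)=h_tG^2/\|\Ccal\|^2$, and $\|v\|\le\|\Ccal\|$.

Both schedules satisfy $h_t\le Th_T/t$, so $h_t/k\le h_T(1/t+1/k)$. Summing over $t$ gives $\Exp\Phi_T\le f(\theta^*)+2(1+\log T)h_TG^2$. Finally,
\[
f(\theta_T)\le f(z_T)+G\|\theta_T-z_T\|\le\Phi_T+h_TG^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
By feasibility, $g_i^{(t)}/\omega_i$ is a subgradient of $L_i$ of norm at most $n_i\Gamma$, plus independent centered noise of second moment $\Gamma^2Td/(2\omega_i^2)$. So Lemma~\ref{lem:sgd} applies with $f=L_i$, $G=G_i$ and $h_t=\omega_i\eta_i^{(t)}$, where $\mu=0$ in (a) and $\mu=n_i\lambda$ in (b). The choice of $T$ gives
\[
\frac1T\sum_i\frac{G_i^2}{n_i^\gamma}=\Gamma^2\Big(\frac1T\sum_in_i^{2-\gamma}+\frac{dV_\gamma}2\Big)\le\Gamma^2dV_\gamma.
\]
In (a), the terms $h_TG^2$ sum over tasks to $\|\Ccal\|\sum_iG_i/\sqrt T\le\|\Ccal\|\Gamma\sqrt{mdV_0}$, by Cauchy--Schwarz. In (b), they sum to $\sum_iG_i^2/(n_i\lambda T)\le\Gamma^2dV_1/\lambda$.
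\end{proof}

\subsection{Theorem~\ref{thm:main} (Privacy-utility trade-off under adaptive weights)}
\begin{proof}
Privacy is Theorem~\ref{thm:privacy}. Put $a_i=\omega_i^2/\bar\beta$ and $p_i=n_i/n$. By~\eqref{eq:omega}, we have $a_i\le1$ and $\sum_ip_ia_i\le1$. A given user $j$ belongs to task $i$ with probability $p_i$, independently over $i$. Since $2^a\le1+a$ on $[0,1]$,
\[
\Exp\,2^{B_j/\bar\beta}=\prod_i\big(1+p_i(2^{a_i}-1)\big)\le\prod_i(1+p_ia_i)\le e.
\]
By Markov's inequality and a union bound over users, $\omega$ is infeasible with probability at most $en2^{-K}\le n^{-c}/2$. Also by~\eqref{eq:omega},
\[
\bar\beta\,V_\gamma=\sum_i\max\Big\{\frac{S_\gamma\,n_i^{(1-\gamma)/2}}{n},\ n_i^{-\gamma}\Big\}\le P_\gamma+Q_\gamma.
\]
For each graph on which $\omega$ is feasible, substitute this in Theorems~\ref{thm:ssp} and~\ref{thm:gd} to obtain (a)--(c). If no weight is capped, the first entry attains every maximum, and so $Q_\gamma\le P_\gamma$.
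\end{proof}

\section{Necessity of the corrections}
\label{app:necessary}

\subsection{Theorem~\ref{thm:lower} (Cost of small tasks)}
\begin{proof}
Let all features be $1$. In each task $i$, give one chosen user a label $s_i\in\{-1,1\}$ and give the others label $0$.

For $\gamma=0$, use the loss $-y\theta$ on $\Ccal=[-1,1]$. Task $i$ then has excess risk $1-s_i\theta_i$. For $\gamma=1$, use the loss $(\theta-y)^2+\theta^2$. It satisfies Assumption~\ref{as:ridge} with $\lambda=\Gamma_x=\Gamma_*=1$, and Assumption~\ref{as:sc} on $[-1,1]$ with $\lambda=4$ and $\Gamma=6$. Task $i$ then has excess risk $2n_i(\theta_i-s_i/(2n_i))^2$. In both cases
\[
L(\hat\theta)-L(\theta^*)\ge Y/2,\qquad\text{where } Y=\sum_in_i^{-\gamma}\,\mathbf 1\{s_i\hat\theta_i\le0\}.
\]

Letting $\alpha\downarrow1$ bounds the Kullback--Leibler divergence between the outputs on neighbors by $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. We can flip $s_i$ by removing one user and adding one, so a flip moves the output law by at most $1/2$.

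For uniformly random signs, it follows that $\Pr(s_i\hat\theta_i\le0)\ge1/4$ for each $i$. Hence some fixed choice of signs has $\Exp Y\ge Q_\gamma/4$. Since $0\le Y\le Q_\gamma$, this implies $\Pr(Y\ge Q_\gamma/8)\ge1/7$.
\end{proof}

\subsection{The two changes to SSP}
\label{app:examples}
Take $m=1$, $n_1=n$, $\Gamma_x=\Gamma_*=1$, and all features and labels zero. The printed weight is $\omega=\sqrt{\bar\beta}$, so the cap plays no role. The original algorithm outputs $\hat\theta=(\lambda\omega nI+\Xi)^\dagger\xi$.

\paragraph{The regularizer}
As $\lambda\to\infty$, the rescaled output $\lambda\omega\hat\theta$ converges to $\xi/n$. With one user removed, it converges to $\xi/(n-1)$. The Kullback--Leibler divergence between these two laws is a positive multiple of $d$. By lower semicontinuity, the divergence between the outputs exceeds $\beta$ once $d$ and then $\lambda$ are large. So the original algorithm does not have the claimed privacy.

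\paragraph{The constraint}
Let $d=1$ and $\lambda=1/(\omega n)$. The printed risk bound is then $\tilde\Ocal(1/\omega)$. With probability of order $n^{-1/2}$, we have $0<1+\Xi<n^{-1/2}$ and $|\xi|\ge1$. On that event the excess risk is $n\lambda\hat\theta^2\ge n/\omega$. So the original output does not satisfy the printed bound with probability $1-n^{-2}$.

\end{document}
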